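# A short proof of unbiasedness and convergence rates for plug-in trace estimators in normal factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimation of five trace parameters that determine the weights of a linear shrinkage covariance estimator is considered. For normal factor models, Ikeda and Kubokawa gave unbiased estimators of these parameters, with rates of convergence under growth conditions on traces. This note gives a short, self-contained proof of their theorem. Two identities separate off nonnegative quantities that can be controlled by their means, so that neither the variances of the quadratic estimators nor any higher-order Wishart moment formulas are needed. Under normality, the argument gives finite-sample error bounds in every dimension. It also shows that four of the five higher-order trace conditions in the theorem are unnecessary.

*Key words and phrases:* Covariance matrix, factor model, Gram matrix, high dimension, normal distribution, unbiased estimator, Wishart distribution.

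## 1 Background and outline

### 1.1 Background (1): linear shrinkage and factor models

- Ledoit and Wolf (2003) and Ren and Shimotsu (2009) shrink the sample covariance matrix towards an estimator obtained from a factor model. Ikeda and Kubokawa (2015a) study a family of such estimators when the dimension and the sample size both grow.

- In the case of sphericity, their approximately optimal weights depend on five trace parameters $a_1,a_2,b_1,b_2,\phi_{11}$. Their Theorem 3.1 states the unbiasedness and the rates of the corresponding estimators under normality and conditions (A1), (A2), (A3) and (A5), recalled in Section 3.2. This is the theorem proved here.

- That paper contains no proof of the theorem. I have not been able to consult the proofs in its longer version, Ikeda and Kubokawa (2015b), and no result of either paper is used below.

### 1.2 Background (2): estimation of the trace of a squared covariance matrix

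- The estimators of $a_2$ and $b_2$ are multiples of $\operatorname{tr}(S^2)-(\operatorname{tr}S)^2/k$, where $S$ is a Wishart matrix with $k$ degrees of freedom. Three lines of earlier work are relevant.

  - *Moment calculations.* The estimator is due to Bai and Saranadasa (1996) and Srivastava (2005). A direct calculation of its variance involves polynomials of degree eight in normal variables, with large terms that must cancel.

  - *U-statistics.* Chen, Zhang and Zhong (2010) and Himeno and Yamada (2014) treat a different estimator, which is unbiased without normality. Under normality its variance bound can be transferred by the Rao–Blackwell theorem. This requires completeness and a separate proof that the first estimator is unbiased.

  - *Expansion in inner products.* Srivastava, Kollo and von Rosen (2011) study Srivastava's estimator through the inner products of the observations. This is the closest antecedent of Lemma 2.2 below. The idea of taking the off-diagonal inner products as the main term belongs to this earlier literature.

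### 1.3 Outline of the proof

- Once the off-diagonal inner products are removed from Srivastava's estimator, what remains is exactly a multiple of the sample variance of the squared norms. This remainder is nonnegative, and its mean gives both the unbiasedness and the required error bound.

- The estimator of $\phi_{11}$ mixes two dependent Wishart matrices. It can be rewritten as a multiple of the estimator of $b_2$ plus a multiple of the trace of a product of two independent nonnegative definite matrices. It then needs no moment calculation of its own.

## 2 The model and the basic error bounds

### 2.1 Factor model

- Let $(y_i,x_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\dots,N$, be i.i.d. and jointly normal, with arbitrary mean and covariance blocks $\Sigma_{11},\Sigma_{12},\Sigma_{21},\Sigma_{22}$. Assume that $\Sigma_{22}$ is positive definite. Put $n=N-1$ and $m=n-q$, and assume $m\ge2$.

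- Let $\widehat\Sigma_{ij}$ be the blocks of the sample covariance matrix with divisor $n$. Write
$$
\Psi=\Sigma_{11.2}=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21},\qquad
\widehat\Sigma_{11.2}=\widehat\Sigma_{11}-\widehat\Sigma_{12}\widehat\Sigma_{22}^{-1}\widehat\Sigma_{21},
$$
$$
V=n\widehat\Sigma_{11},\qquad W=n\widehat\Sigma_{11.2},\qquad H=V-W.
$$
No structure is imposed on $\Psi$.

- The symbol $\mathcal W_p(k,\Gamma)$ denotes the law of $\sum_{i=1}^k z_iz_i^T$ for independent $z_i\sim N_p(0,\Gamma)$. Both $p>k$ and singular $\Gamma$ are allowed. The following fact is classical (cf. Muirhead (1982), Theorem 3.2.10). The usual proof is included because it covers these cases.

**Lemma 2.1.** *We have $V\sim\mathcal W_p(n,\Sigma_{11})$ and $W\sim\mathcal W_p(m,\Psi)$. The matrix $H$ is nonnegative definite and independent of $W$.*

*Proof.* Apply $n$ orthonormal contrasts to the $N$ observations. This gives an $n\times(p+q)$ matrix $(Y,X)$ whose rows are independent centered normal vectors with the original covariance matrix, and $(Y,X)^T(Y,X)=n\widehat\Sigma$. In particular, $V=Y^TY$ has the stated law.

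Write $Y=X\Sigma_{22}^{-1}\Sigma_{21}+Z$. Then $Z$ is independent of $X$ and has independent $N_p(0,\Psi)$ rows. The projection $P=X(X^TX)^{-1}X^T$ has rank $q$ almost surely, and
$$
H=(PY)^T(PY),\qquad W=Z^T(I-P)Z.
$$
Given $X$, the matrices $PZ$ and $(I-P)Z$ are independent. By rotation invariance, the conditional law of $W$ given $(X,PZ)$ is therefore $\mathcal W_p(m,\Psi)$. This law does not depend on $(X,PZ)$, and $H$ is a function of $(X,PZ)$. ∎

### 2.2 Linear statistics

- Let $z\sim N_p(0,\Gamma)$ and let $A$ be a fixed nonnegative definite matrix. Then $z^TAz$ is distributed as a weighted sum of independent $\chi_1^2$ variables, the weights being the eigenvalues of $\Gamma^{1/2}A\Gamma^{1/2}$. Hence
$$
E[z^TAz]=\operatorname{tr}(A\Gamma),\qquad \operatorname{Var}(z^TAz)=2\operatorname{tr}[(A\Gamma)^2]. \tag{2.1}
$$

- For $S\sim\mathcal W_p(k,\Gamma)$, it follows that $\operatorname{tr}[A(S/k-\Gamma)]$ has mean zero and
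$$
E\bigl|\operatorname{tr}[A(S/k-\Gamma)]\bigr|
\le\sqrt{\frac{2\operatorname{tr}[(A\Gamma)^2]}{k}}
\le\sqrt{\frac2k}\,\operatorname{tr}(A\Gamma). \tag{2.2}
$$
The last step holds because the weights are nonnegative. Relative error bounds of this kind are standard in randomized trace estimation; see Avron and Toledo (2011).

### 2.3 The quadratic statistic

- For $k\ge2$, define
$$
Q_k(S)=\frac{\operatorname{tr}(S^2)-(\operatorname{tr}S)^2/k}{(k-1)(k+2)}.
$$

**Lemma 2.2.** *Let $S\sim\mathcal W_p(k,\Gamma)$ with $k\ge2$, and put $t_j=\operatorname{tr}(\Gamma^j)$. Then $E[Q_k(S)]=t_2$ and*
$$
E|Q_k(S)-t_2|\le\sqrt{\frac{8t_4}{k}}+\frac{10t_2}{k}\le\frac{10t_2}{\sqrt k}. \tag{2.3}
$$

*Proof.* Write $S=\sum_i z_iz_i^T$, $g_{ij}=z_i^Tz_j$ and $\bar g=k^{-1}\sum_i g_{ii}$. Since $\operatorname{tr}(S^2)=\sum_{i,j}g_{ij}^2$ and $\operatorname{tr}S=k\bar g$,
$$
\operatorname{tr}(S^2)-\frac{(\operatorname{tr}S)^2}{k}=\sum_{i\ne j}g_{ij}^2+\sum_i(g_{ii}-\bar g)^2.
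$$
Thus
$$
Q_k(S)=\frac{kU+D}{k+2},\qquad
U=\binom k2^{-1}\sum_{i<j}g_{ij}^2,\qquad
D=\frac1{k-1}\sum_i(g_{ii}-\bar g)^2. \tag{2.4}
$$

Given $z_1$, the variables $g_{1j}$, $j\ge2$, are independent $N(0,v)$ with $v=z_1^T\Gamma z_1$. By (2.1), $E[v]=t_2$ and $\operatorname{Var}(v)=2t_4$. In particular $E[U]=t_2$. Since $D$ is the sample variance of the i.i.d. variables $g_{ii}$, (2.1) also gives $E[D]=2t_2$. Unbiasedness now follows from (2.4).

The same conditioning, together with $t_4\le t_2^2$, gives
$$
\operatorname{Var}(g_{12}^2)=3E[v^2]-t_2^2\le8t_2^2,\qquad
\operatorname{Cov}(g_{12}^2,g_{13}^2)=\operatorname{Var}(v)=2t_4\quad(k\ge3).
$$
We count pairs as in Hoeffding (1948). Each pair shares exactly one index with $2(k-2)$ others, and disjoint pairs give independent terms. Hence
$$
\operatorname{Var}(U)\le\binom k2^{-1}\{8t_2^2+4(k-2)t_4\}\le\frac{32t_2^2}{k^2}+\frac{8t_4}{k}.
$$
Finally, $D\ge0$ implies $E|D-2t_2|\le4t_2$. By (2.4),
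$$
E|Q_k(S)-t_2|\le\sqrt{\operatorname{Var}(U)}+\frac{4t_2}{k}\le\sqrt{\frac{8t_4}{k}}+\frac{10t_2}{k}.
$$
The second inequality in (2.3) follows from $t_4\le t_2^2$, $k\ge2$ and $\sqrt8+10/\sqrt2<10$. ∎

## 3 The plug-in estimators

### 3.1 Parameters and estimators

- The parameters are defined by
$$
a_j=\frac1p\operatorname{tr}(\Sigma_{11}^j),\qquad
b_j=\frac1p\operatorname{tr}(\Psi^j),\qquad
\phi_{11}=\frac1p\operatorname{tr}(\Sigma_{11}\Psi).
$$

- In terms of $V$ and $W$, the estimators of Ikeda and Kubokawa (2015a) are
$$
\hat a_1=\frac{\operatorname{tr}V}{pn},\qquad
\hat a_2=\frac{Q_n(V)}{p},\qquad
\hat b_1=\frac{\operatorname{tr}W}{pm},\qquad
\hat b_2=\frac{Q_m(W)}{p},
$$
$$
\hat\phi_{11}=\frac1{pnm}\left\{\operatorname{tr}(VW)-\frac{(m-2)\operatorname{tr}(W^2)+m(\operatorname{tr}W)^2}{(m-1)(m+2)}\right\}. \tag{3.1}
$$

- Since $(m-1)(m+2)-m^2=m-2$, the fraction inside the braces equals $\operatorname{tr}(W^2)-m^2Q_m(W)$. Therefore
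$$
\hat\phi_{11}=\frac{\operatorname{tr}(HW)}{pnm}+\frac mn\,\hat b_2. \tag{3.2}
$$

### 3.2 Unbiasedness and rates

- The conditions of the original theorem are as follows, with their original labels. Here $F=\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$.

  **(A1)** $n,p\to\infty$, with $q$ bounded and $n>q$.

  **(A2)** $a_1$, $b_1$, $b_2$ and $\phi_{11}$ are $O(1)$.

  **(A3)** $a_2=O(p)$.

  **(A5)** $a_4=O(p^3)$, $b_3=O(1)$, $b_4=O(1)$, $\operatorname{tr}[(\Psi F)^2]=O(p^2)$ and $\operatorname{tr}(\Psi^2F)=O(p)$.

**Theorem 3.1.** *Consider the normal model of Section 2.1, with $m=n-q\ge2$.*

(i) *For every $p$, the estimators $\hat a_1,\hat a_2,\hat b_1,\hat b_2,\hat\phi_{11}$ are unbiased, and*
$$
E|\hat a_1-a_1|\le\sqrt{\frac2n}\,a_1,\qquad
E|\hat a_2-a_2|\le\frac{10a_2}{\sqrt n},
$$
$$
E|\hat b_1-b_1|\le\sqrt{\frac{2b_2}{mp}},\qquad
E|\hat b_2-b_2|\le\sqrt{\frac{8b_4}{mp}}+\frac{10b_2}{m},\qquad
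E|\hat\phi_{11}-\phi_{11}|\le\frac{13\phi_{11}}{\sqrt m}.
$$

(ii) *If $n\to\infty$, $\limsup q/n<1$, (A2) holds and $b_4=O(1)$, then*
$$
\hat a_1=a_1+O_p(n^{-1/2}),\qquad \hat a_2=a_2+O_p(n^{-1/2}p),
$$
$$
\hat b_1=b_1+O_p((np)^{-1/2}),\qquad
\hat b_2=b_2+O_p((np)^{-1/2})+O_p(n^{-1}),
$$
$$
\hat\phi_{11}=\phi_{11}+O_p(n^{-1/2}).
$$
*In particular, unbiasedness and these rates hold under (A1), (A2), (A3) and (A5), which is Theorem 3.1 of Ikeda and Kubokawa (2015a).*

*Proof.* (i) By Lemma 2.1, the bounds of Section 2 apply to $V$ and $W$. The claims for $\hat a_1$ and $\hat b_1$ are (2.2) with $A=I$. The claims for $\hat a_2$ and $\hat b_2$ are Lemma 2.2.

For $\hat\phi_{11}$, put $c=(m/n)b_2$. Since $E[H]=n\Sigma_{11}-m\Psi$,
$$
\frac{E[\operatorname{tr}(H\Psi)]}{pn}=\phi_{11}-c. \tag{3.3}
$$
Both $H$ and $\Psi$ are nonnegative definite, so $0\le c\le\phi_{11}$. From (3.2) and $H=V-W$,
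$$
\begin{aligned}
\hat\phi_{11}-\phi_{11}
={}&\frac1{pn}\operatorname{tr}\Bigl[H\Bigl(\frac Wm-\Psi\Bigr)\Bigr]
-\frac m{pn}\operatorname{tr}\Bigl[\Psi\Bigl(\frac Wm-\Psi\Bigr)\Bigr]\\
&+\frac1p\operatorname{tr}\Bigl[\Psi\Bigl(\frac Vn-\Sigma_{11}\Bigr)\Bigr]
+\frac mn(\hat b_2-b_2).
\end{aligned} \tag{3.4}
$$
As $H$ is independent of $W$, we may apply (2.2) to the first term conditionally on $H$, and then use (3.3). Apply (2.2) with $A=\Psi$ to the next two terms, and Lemma 2.2 to the last. All four terms have mean zero, and
$$
E|\hat\phi_{11}-\phi_{11}|
\le\sqrt{\frac2m}\,(\phi_{11}-c)+\sqrt{\frac2m}\,c+\sqrt{\frac2n}\,\phi_{11}+\frac{10c}{\sqrt m}
\le\frac{13\phi_{11}}{\sqrt m}.
$$

(ii) We have $1/m=O(1/n)$. Also $a_2\le pa_1^2=O(p)$, because $\Sigma_{11}$ is nonnegative definite. The five rates follow from (i) by Markov's inequality. ∎

## 4 Concluding remarks

### 4.1 Remarks

Neither of the following remarks is needed for Theorem 3.1.

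- **The condition on $b_4$.** It is used only for the rate of $\hat b_2$, and it cannot simply be omitted from (ii). Take $q=1$, $\Sigma_{12}=0$ and $\Sigma_{11}=\operatorname{diag}(\sqrt p,0,\dots,0)$, with $n,p\to\infty$. Then (A1)–(A3) hold, $b_2=1$ and $b_4=p$. Here $\hat b_2$ is distributed as $(\chi_m^2)^2/\{m(m+2)\}$, so $\sqrt m(\hat b_2-1)$ converges in law to $N(0,8)$. The stated rate therefore fails.

- **Mean squared errors.** The bounds in (i) also hold for root mean squared errors, with larger absolute constants. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Only the two steps that bound a nonnegative quantity by its mean have to change.

  - In Lemma 2.2, use $(k-1)D\le\sum_i(g_{ii}-t_1)^2$ and $E[(g_{11}-t_1)^4]=12t_2^2+48t_4\le60t_2^2$. These give $\|D-2t_2\|_2\le\|D\|_2\le16t_2$.

  - For the first term of (3.4), use $0\le\operatorname{tr}(H\Psi)\le\operatorname{tr}(V\Psi)$. By (2.1), this gives $\|\operatorname{tr}(H\Psi)\|_2\le(1+2/n)^{1/2}pn\phi_{11}$.

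### 4.2 Conclusion

- The theorem follows from the identities (2.4) and (3.2), the classical independence of $H$ and $W$, and the mean and variance of a normal quadratic form. No power of $\operatorname{tr}\Gamma$ enters the proof of Lemma 2.2, so there are no large terms to cancel. Of the moments of $H$, only its mean is used.

- Condition (A3) follows from (A2), and only $b_4=O(1)$ is needed from (A5). The dimension $p$ need not diverge, and the number of factors may grow as long as $\limsup q/n<1$.

- As in the original theorem, normality is assumed throughout.
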